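# Problem Dependent Convergence Rates for Unbiased Approximation in Convex Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gauge based inner and outer approximation algorithms of Klamroth, Tind and Wiecek are compared, problem by problem, with the best approximation of the same size. For every bounded convex program with $n$ criteria, the error after $k$ iterations is at most four times the best error plus $o(k^{-2/(n-1)})$. No smoothness is required. If the program is also semialgebraic, or definable in an o-minimal structure, and ties are broken lexicographically, then each algorithm either terminates or has an error of the exact order $k^{-2/r}$. Here $r$ is the dimension of the set of extreme nondominated points, taken in the dual set for the outer algorithm. This error is asymptotically at most $4\min\{r,n-r\}$ times the best error. For two criteria and the standard initialization, we also give an error bound that is attained for infinitely many $k$.

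**Keywords:** multicriteria programs, nondominated set, best approximation, convergence rate, gauges

## 1 Introduction

A decision maker who approximates a nondominated set is concerned with one particular problem. A worst-case convergence rate does not reveal whether the points generated for that problem are well placed. In this paper we study this question for the inner and outer approximation algorithms of Klamroth *et al.* (2002). We begin with the known results.

Klamroth *et al.* (2002, Theorem 3.5) prove that the error after $k$ iterations is $O(k^{-2})$ for convex bicriteria problems, and they conjecture the order $O(k^{-2/(n-1)})$ for $n$ criteria. Klamroth and Tind (2007) obtain this order from Kamenev's theory of adaptive polyhedral approximation (see Lotov *et al.*, 2004). Rates for related algorithms are given by Lammel and Küfer (2023), Ararat *et al.* (2024) and Alshahrani (2026). The exponent is optimal in the sense that some problems admit no better one.

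Best approximation of smooth convex bodies is described by the curvature integrals of Gruber (1993) and Böröczky (2000). Kamenev (1993) compares adaptive methods with it. For bodies with a $C^2$ boundary, Efremov and Kamenev (2002) obtain the asymptotic factor 4 for the estimate refinement method, which is the Hausdorff distance counterpart of the inner algorithm. This is the result closest to ours. Kamenev (2016) studies the ball in more detail.

Nondominated sets, however, often have edges, flat parts or a dimension below $n-1$. For nonsmooth bodies, Schneider and Wieacker (1981) derive lower bounds from the size of the set of farthest points, and Kamenev (2000) studies approximation exponents in the plane. Daskalakis *et al.* (2016) show that the planar chord algorithm has no constant performance ratio that is uniform over all problems and accuracies.

We fix a bounded convex problem and compare the error $\epsilon_k$ of either algorithm with the best error $\epsilon_k^*$ at the same size, as $k\to\infty$.

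* Without further assumptions, $\epsilon_k\le 4\epsilon_k^*+o(k^{-2/(n-1)})$. An explicit curvature integral controls both errors, and $\epsilon_k=o(k^{-2/(n-1)})$ exactly when it vanishes (Theorem 3.4).
* For semialgebraic and other definable problems, with lexicographic tie breaking, the degenerate cases are resolved as well. Unless the algorithm terminates, $\epsilon_k=\Theta(k^{-2/r})$ for an explicit integer $1\le r\le n-1$, and $\limsup\epsilon_k/\epsilon_k^*\le4\min\{r,n-r\}$ (Theorem 4.4). Without definability the ratio can be unbounded (Example 4.6).
* For $n=2$ and the standard initialization, the inner error is at most $\tan^2\frac{\pi}{2k+4}$ and the outer error is at most $\sin^2\frac{\pi}{2k+4}$. Both bounds are attained when $k+2$ is a power of two (Theorem 3.5).

The factor 4 comes from comparing a packing with a covering, as in the smooth theory and in the farthest point rule of Gonzalez (1985). Our task is to make this comparison work at singularities, and where the normal cones have dimension greater than one.

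Section 2 states the algorithms and two counting lemmas. General convex problems are treated in Section 3 and definable problems in Section 4. Section 5 contains concluding remarks.

## 2 Problem Formulation

For $u,z\in\mathbb R^n$, $n\ge2$, we write $uz$ for the scalar product and $\|z\|$ for the Euclidean norm. The relations $\leqq$ and $<$ are componentwise. The closed nonnegative and nonpositive orthants are $\mathbb R^n_\geqq$ and $\mathbb R^n_\leqq$, and $e^1,\dots,e^n$ are the unit vectors.

Let $Z=f(X)$ be the set of feasible criterion vectors of the program

$$\max\ \{(f_1(x),\dots,f_n(x)) : x\in X\},\qquad X\subseteq\mathbb R^m .$$

The reference point is the origin. Throughout, the problem is *bounded and convex* in the following sense: $Z+\mathbb R^n_\leqq$ is closed and convex, and

$$K:=(Z+\mathbb R^n_\leqq)\cap\mathbb R^n_\geqq$$

is bounded with nonempty interior.

**Definition 2.1**

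(1) A *corner* is a compact convex set $C\subseteq\mathbb R^n_\geqq$ with nonempty interior such that $0\leqq z'\leqq z\in C$ implies $z'\in C$. It is *generated* by a set $P$ if $C=(\operatorname{conv}P+\mathbb R^n_\leqq)\cap\mathbb R^n_\geqq$.

(2) The *antiblocker* of $C$ is $C^*:=\{u\geqq0: uz\le1\ \forall z\in C\}$.

(3) A *contact pair* of $C$ is a pair $(u,z)\in C^*\times C$ with $uz=1$.

The antiblocker is a corner, $C^{**}=C$, and the gauge of $C$ is $\gamma_C(z)=\max\{uz:u\in C^*\}$ for $z\geqq0$ (see Csiszár *et al.*, 1990). As in the convergence analysis of Klamroth *et al.* (2002), unit balls are taken to be invariant under sign changes of the coordinates. We identify them with corners.

The *inner algorithm* starts with a corner $B_0\subseteq K$ generated by $m_0$ points of $K$. Given $B_k$, it solves

$$\lambda_k=\max_{z\in K}\gamma_{B_k}(z)=\max\{dz: d\in B_k^*,\ z\in K\}.\tag{1}$$

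For an optimal pair $(d^k,z^k)$, the corner $B_{k+1}$ is generated by $B_k$ and $z^k$. The error of $B_k$ is $\epsilon_k=\lambda_k-1$.

The *outer algorithm* starts with a corner $B_0\supseteq K$ cut out of the orthant by $m_0$ inequalities $uz\le1$ with $u\in K^*$. Given $B_k$, it solves

$$\lambda_k=\max_{v\in B_k}\gamma_K(v)=\max\{uv: v\in B_k,\ u\in K^*\}.\tag{2}$$

For an optimal pair $(v,u)$, it adds the inequality $uz\le1$, which supports $K$ at $v/\lambda_k$. The error of $B_k$ is $\epsilon_k=1-1/\lambda_k$.

Either algorithm stops when $\lambda_k=1$, and all later errors are then zero. We let $\epsilon_k^*$ be the infimum of the error over all approximations of the same kind with at most $k+m_0$ points or inequalities, respectively. These points need not be extreme. Clearly $\epsilon_k^*\le\epsilon_k$ and $\epsilon_k^*\to0$.

The antiblocker of the corner generated by $B_k^*$ and $u$ is $B_k\cap\{z:uz\le1\}$. Passing to antiblockers therefore turns an outer run for $K$ into an inner run for $K^*$ with the same values $\lambda_k$. The competing approximations correspond in the same way. **From now on we consider an inner run for a corner $C$, where $C=K$ for the inner algorithm and $C=K^*$ for the outer algorithm.**

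Put $\delta_k=1-1/\lambda_k$ and $u^k=d^k/\lambda_k$. Then $(u^k,z^k)$ is a contact pair. Since $z^l\in B_j$ for $l<j$, and $\lambda_j$ is nonincreasing,

$$1-u^jz^l\ \ge\ \delta_k\qquad(0\le l<j\le k).\tag{3}$$

For both algorithms, $\delta_k\le\epsilon_k\le\delta_k/(1-\delta_k)$.

In the next two lemmas, $M\subseteq\mathbb R^n$ is an embedded $C^2$ submanifold of dimension $r\ge1$. Surface measure is denoted by $\sigma$, the tangent space at $p$ by $T_p$, and the orthogonal projection onto it by $\pi_p$. Determinants of quadratic forms refer to orthonormal bases. Let $\omega_r$ be the volume of the unit ball of $\mathbb R^r$, and let $\beta_r\le1$ be the maximal density of a packing of congruent balls in $\mathbb R^r$.

**Lemma 2.2** Let $F\subseteq M$ be compact, let $a\ge0$ be measurable on $F$, and let $0<\delta_k\to0$. Let $Y_k\subseteq F$ be finite sets whose points have mutual distances at least $c\sqrt{\delta_k}$, with $c>0$ fixed. Suppose that for almost every $p\in F$ there is a positive semidefinite form $Q$ on $T_p$ with $\sqrt{\det Q}\le a(p)$ such that, for every fixed $R$,

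$$Q(\pi_p(y-y'))\ge(2-o(1))\delta_k$$

uniformly over distinct $y,y'\in Y_k$ within distance $R\sqrt{\delta_k}$ of $p$. Then

$$\limsup_{k\to\infty}|Y_k|\,\delta_k^{r/2}\le\frac{2^{r/2}\beta_r}{\omega_r}\int_Fa\,d\sigma .$$

*Proof.* For $p\in M$ and an integer $R\ge1$, let $n_{k,R}(p)$ count the points of $Y_k$ within distance $R\sqrt{\delta_k}$ of $p$. A ball of radius $\rho\to0$ centered in $F$ meets $M$ in a set of measure $(1+o(1))\omega_r\rho^r$, uniformly in its center. Hence

$$\int_M n_{k,R}\,d\sigma=(1+o(1))\,|Y_k|\,\omega_rR^r\delta_k^{r/2}.$$

The separation of $Y_k$ gives $n_{k,R}\le LR^r$ for large $k$, with $L$ independent of $R$. Moreover, $n_{k,R}$ vanishes outside a neighborhood shrinking to $F$. By the reverse Fatou lemma,

$$\omega_r\limsup_k|Y_k|\delta_k^{r/2}\le\int_FR^{-r}\limsup_kn_{k,R}\,d\sigma .$$

Fix $p$ and $Q$ as in the hypothesis, and let $D$ be the unit ball of $T_p$. For the points $y$ counted by $n_{k,R}(p)$, the vectors $Q^{1/2}\pi_p(y-p)/\sqrt{\delta_k}$ lie in $RQ^{1/2}D$ and have mutual distances at least $\sqrt2-o(1)$. By compactness, $\limsup_kn_{k,R}(p)$ is at most the largest number of points of $RQ^{1/2}D$ with mutual distances at least $\sqrt2$. As $R\to\infty$, this number is

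$$\big(2^{r/2}\beta_r\sqrt{\det Q}+o(1)\big)R^r .$$

This includes singular $Q$, where the number is $O(R^{r-1})$. A second application of the reverse Fatou lemma, now for $R\to\infty$, completes the proof. $\square$

**Lemma 2.3** Let $F\subseteq M$ and $a:F\to(0,\infty)$ be measurable. Let $u:F\to C^*$ be continuous with $\max_{z\in C}u(y)z=1$ for all $y$. For $q\in C$ put

$$Y(q,\delta):=\{y\in F:u(y)q\ge1-\delta\}.$$

Suppose that for every $p\in F$, as $\delta\to0$,

$$\sup\{\sigma(Y(q,\delta)):q\in C,\ p\in Y(q,\delta)\}\le(1+o(1))\frac{\omega_r(2\delta)^{r/2}}{a(p)} .\tag{4}$$

Then

$$\liminf_{k\to\infty}k^{2/r}\epsilon_k^*\ge\frac12\Big(\frac1{\omega_r}\int_Fa\,d\sigma\Big)^{2/r}.$$

*Proof.* Let $\delta=\epsilon_k^*+e^{-k}$. Some $k+m_0$ points $q^i\in C$ generate a corner containing $(1-\delta)C$ when $k$ is large. The sets $Y^i=Y(q^i,\delta)$ then cover $F$. Let $g_k$ be the sum of the functions $\mathbf 1_{Y^i}/\sigma(Y^i)$ over those $i$ with $0<\sigma(Y^i)<\infty$. Then $\int_Fg_k\,d\sigma\le k+m_0$.

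The null sets among the $Y^i$, for all $k$ together, have a null union. Outside this union, (4) gives $\liminf\delta^{r/2}g_k(p)\ge a(p)/(2^{r/2}\omega_r)$. Fatou's lemma yields the assertion. $\square$

## 3 Convergence Rate in the General Convex Case

### 3.1 Parametrization of the Contact Pairs

Following an idea of Dudley (1974) and Bronshtein and Ivanov (1975), we encode a boundary point and its normal in a single vector. We do so multiplicatively. Let $S=\{y\geqq0:\|y\|=1\}$. The *signature* of a contact pair $(u,z)$ is the point $y\in S$ with $y_i=\sqrt{u_iz_i}$.

**Lemma 3.1** If the contact pairs $(u,z)$ and $(u',z')$ have signatures $y$ and $y'$, then $(yy')^2\le(uz')(u'z)$.

*Proof.* Apply the Cauchy–Schwarz inequality to $yy'=\sum_i\sqrt{u_iz_i'}\sqrt{u_i'z_i}$. $\square$

By (3), the angle $\theta$ between any two of the signatures $y^0,\dots,y^k$ of a run satisfies

$$\sin^2\theta\ge\delta_k .\tag{5}$$

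Their mutual distances are thus at least $\sqrt{\delta_k}$. In particular, $\delta_k\to0$.

Existence and uniqueness in the next lemma are the factorization of Lozanovskii (1969), see also Csiszár *et al.* (1990).

**Lemma 3.2** Every positive $y\in S$ is the signature of exactly one contact pair $(u(y),z(y))$. This pair is a locally Lipschitz function of $y$.

*Proof.* Put $w_i=y_i^2$, let $z$ maximize $\sum_iw_i\ln z_i$ over $C$, and set $u_i=w_i/z_i$. The optimality condition says that $(u,z)$ is a contact pair.

Now let $(u,z)$ and $(u',z')$ be any contact pairs with positive signatures. Put $w_i=u_iz_i$, $w_i'=u_i'z_i'$ and $t_i=z_i'/z_i$. Then $\sum_iw_it_i\le1$ and $\sum_iw_i'/t_i\le1$. In particular $t_i\le1/w_i$, and

$$\sum_iw_iw_i'(t_i-1)^2\le\sum_iw_i'\frac{(t_i-1)^2}{t_i}\le\sum_iw_i'(t_i-1)\le\sum_i(w_i'-w_i)(t_i-1).$$

Hence $\|t-(1,\dots,1)\|\le\|w-w'\|/\min_iw_iw_i'$. As $C$ is bounded, this proves uniqueness and the Lipschitz property for $z$. The claim for $u$ follows by symmetry. $\square$

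Call a positive $p\in S$ *regular* if $u(\cdot)$ and $z(\cdot)$ are differentiable at $p$. By Rademacher's theorem, almost every $p\in S$ is regular. For such $p$ define

$$Q_p(h):=(Du(p)h)(Dz(p)h),\qquad h\in T_p .$$

Let $\Sigma=\{z\in\partial K:z>0\}$. We use Alexandrov's theorem in the following form (see Schneider, 2014). At almost every $z\in\Sigma$ the outer unit normal $\nu$ is unique, and all outer unit normals $\nu'$ at nearby boundary points $z'$ satisfy

$$\nu'=\nu+W_z\pi_z(z'-z)+o(\|z'-z\|),$$

where $W_z$ is a symmetric positive semidefinite map of the tangent space. Such points are called *normal*, and $G(z)=\det W_z$ is their Gauss curvature. The centro-affine area of $\Sigma$ is

$$A(K):=\int_\Sigma\frac{\sqrt{G(z)}}{(\nu z)^{(n-1)/2}}\,d\sigma(z).$$

**Lemma 3.3** Let $p$ be regular. For $y,y'\to p$ in $S$, with $h=\pi_py$ and $h'=\pi_py'$,

$$1-u(y)z(y')=\tfrac12Q_p(h-h')+o(\|h\|^2+\|h'\|^2).\tag{6}$$

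Moreover, $0\le Q_p(h)\le\|h\|^2$, and

$$\int_S\sqrt{\det Q_p}\,d\sigma(p)=A(K).\tag{7}$$

*Proof.* Put $g=h'-h$ and $\rho=\|h\|+\|h'\|$. For $0\le\tau\le1$, let $(\mu(\tau),\zeta(\tau))$ be the contact pair whose signature lies near $p$ and projects to $h+\tau g$. Both curves have Lipschitz constant $O(\rho)$.

The function $s\mapsto\mu(\tau)\zeta(s)$ is maximal at $s=\tau$, so $\mu(\tau)\zeta'(\tau)=0$ almost everywhere. Differentiability at $p$ gives, uniformly in $\tau$,

$$\mu(\tau)-\mu(0)=\tau Du(p)g+o(\rho),\qquad\zeta(1)-\zeta(\tau)=(1-\tau)Dz(p)g+o(\rho).$$

Integration by parts now yields

$$\begin{aligned}1-\mu(0)\zeta(1)&=\int_0^1(\mu(\tau)-\mu(0))\,\zeta'(\tau)\,d\tau\\&=(Du(p)g)\int_0^1(\zeta(1)-\zeta(\tau))\,d\tau+o(\rho^2)=\tfrac12Q_p(g)+o(\rho^2).\end{aligned}$$

This proves (6), and $Q_p\ge0$ follows. Since $(py)^2=1-\|h\|^2$, Lemma 3.1 and (6) give $Q_p(h)\le\|h\|^2$.

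The form $Q_p$ is unchanged when $C$ and $C^*$ are interchanged, in accordance with the polarity invariance of the centro-affine area (Hug, 1996). To prove (7) we may therefore take $C=K$. Let $J(p)$ be the Jacobian of $z(\cdot)$.

If $z=z(p)$ is normal, then $u(p)=\nu/(\nu z)$ and $Dz(p)h\perp\nu$. Consequently,

$$Q_p(h)=\frac{(W_zDz(p)h)(Dz(p)h)}{\nu z},\qquad\sqrt{\det Q_p}=J(p)\frac{\sqrt{G(z)}}{(\nu z)^{(n-1)/2}}.$$

On the preimage of the null set of nonnormal points, the area formula gives $J(p)=0$ almost everywhere, and then $\det Q_p=0$.

By Lemma 3.2, a normal point with $\nu>0$ has exactly one preimage. If instead $\nu_i=0$, then $\nu$ is also a normal at $z-te^i$ for small $t>0$, so $G(z)=0$. The area formula now gives (7). $\square$

### 3.2 Comparison with the Best Approximation

**Theorem 3.4** For every bounded convex problem, either algorithm, every initial approximation and every choice among the optimal solutions,

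$$\frac12\Big(\frac{A(K)}{\omega_{n-1}}\Big)^{\frac2{n-1}}\le\liminf_{k\to\infty}k^{\frac2{n-1}}\epsilon_k^*\le\limsup_{k\to\infty}k^{\frac2{n-1}}\epsilon_k\le2\Big(\frac{\beta_{n-1}A(K)}{\omega_{n-1}}\Big)^{\frac2{n-1}},$$

where $A(K)\le\sigma(S)$. In particular,

$$\epsilon_k\le4\beta_{n-1}^{2/(n-1)}\,\epsilon_k^*+o\big(k^{-2/(n-1)}\big).$$

*Proof.* The bound on $A(K)$ follows from Lemma 3.3.

For the upper estimate we may assume that $\delta_k>0$ for all $k$. Apply Lemma 2.2 to the unit sphere, with $F=S$, $Y_k=\{y^0,\dots,y^k\}$ and $a(p)=\sqrt{\det Q_p}$. The separation hypothesis follows from (5), and the local hypothesis follows from (3) and (6). Together with (7), this gives the last inequality of the chain.

For the lower estimate, apply Lemma 2.3 to the set $F$ of regular points at which $Q_p$ is positive definite, with the same $a$ and the map $u(\cdot)$ of Lemma 3.2. We have to verify (4) at a point $p\in F$.

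We first claim that $(u(p),z(p))$ is the only contact pair $(u,z)$ with $u(p)z=1$ or $uz(p)=1$. Suppose that $u(p)z=1$. Then $(u(p),(1-\tau)z(p)+\tau z)$ is a contact pair. Its signature $y_\tau$ tends to $p$ as $\tau\to0$, and $u(p)z(y_\tau)=1$. By (6) and positive definiteness, $y_\tau=p$ for small $\tau>0$, so $z=z(p)$. In the same way, $uz(p)=1$ implies $u=u(p)$. Each of these conclusions supplies the hypothesis of the other, which proves the claim.

Now let $p\in Y(q,\delta)$. Scaling $q$ up only enlarges $Y(q,\delta)$, so we may assume that $q$ belongs to a contact pair. Let $y'$ be its signature. By the claim and the compactness of the set of contact pairs, $q\to z(p)$ and $y'\to p$ as $\delta\to0$. For the same reason, all $y\in Y(q,\delta)$ tend to $p$. These limits are uniform in $q$ and $y$.

Put $h=\pi_py$ and $h'=\pi_py'$. Applying (6) to $1-u(p)q\le\delta$ and to $1-u(y)q\le\delta$ gives

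$$Q_p(h')+Q_p(h-h')\le4\delta+o(\|h\|^2+\|h'\|^2).$$

Thus $\|h\|,\|h'\|=O(\sqrt\delta)$. A second use of (6) gives $Q_p(h-h')\le(2+o(1))\delta$. The projection of $Y(q,\delta)$ therefore lies in an ellipsoid of volume

$$(1+o(1))\,\omega_{n-1}(2\delta)^{(n-1)/2}/\sqrt{\det Q_p}.$$

Since $Y(q,\delta)$ shrinks to $p$, this proves (4). $\square$

If the Gauss curvature is positive on a subset of $\Sigma$ of positive measure, then

$$\limsup_{k\to\infty}\epsilon_k/\epsilon_k^*\le4\beta_{n-1}^{2/(n-1)}\le4,$$

whatever the rest of the boundary looks like. The bound $\beta_r\le2^{-(0.599+o(1))r}$ of Kabatiansky and Levenshtein (1978) makes this factor smaller than $1.75$ for large $n$. If the curvature vanishes almost everywhere, then $\epsilon_k=o(k^{-2/(n-1)})$.

### 3.3 Bicriteria Problems

Let $b_i=\max_{z\in C}z_i$. The *standard initialization* is the corner generated by the points $b_ie^i$. For the outer algorithm it corresponds to the smallest axis-parallel box containing $K$.

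**Theorem 3.5** Let $n=2$. With the standard initialization, the inner algorithm satisfies $\epsilon_k\le\tan^2\frac{\pi}{2k+4}$ and the outer algorithm satisfies $\epsilon_k\le\sin^2\frac{\pi}{2k+4}$. If $k+2$ is a power of two, each bound is attained for some problem and some choice among the optimal solutions.

*Proof.* Both bounds say that $\delta_k\le\sin^2\theta$, where $\theta=\pi/(2k+4)$. Place the two contact pairs $(e^i/b_i,b_ie^i)$ in front of the pairs of the run. Then (3), and hence (5), holds for all $k+3$ pairs. Two of their signatures on the quarter circle form an angle of at most $\theta$. This proves the bounds.

Now let $k+2=2s$, where $s\in\{1,2,4,\dots\}$. Put $v^j=(\cos j\theta,\sin j\theta)$ and

$$C=\{z\geqq0:v^{2j}z\le1,\ j=0,\dots,s\}.$$

Consider problem (1) for the normal of a chord $[v^{2i},v^{2j}]$. If $j-i$ is even, its value is $1/\cos((j-i)\theta)$, attained at $v^{i+j}$. If $j-i=1$, it has the smaller value $1/\cos^2\theta$, attained at the vertex $v^{2i+1}/\cos\theta$.

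The algorithm may therefore first insert the $s-1$ points $v^2,\dots,v^{2s-2}$ by bisection. It then inserts the $s$ vertices one at a time, each of which replaces only its own chord. After $2s-2=k$ iterations one vertex remains, so $\lambda_k=1/\cos^2\theta$. $\square$

**Example 3.6** Let $K=K^*$ be the quarter of the unit disc. With the standard initialization, both algorithms bisect a longest arc in each iteration. If $k+2$ is a power of two, then $\delta_k=1-\cos\frac\pi{2k+4}\sim\pi^2/(8k^2)$. Equally spaced points have an error asymptotic to $\pi^2/(32k^2)$. Since $A(K)=\pi/2$, $\omega_1=2$ and $\beta_1=1$, both outer inequalities of Theorem 3.4 are equalities. Thus the factor 4 cannot be reduced for $n=2$.

## 4 Convergence Rate in the Definable Case

When $A(K)=0$, Theorem 3.4 determines neither the rate nor the ratio $\epsilon_k/\epsilon_k^*$. We now determine the rate and bound the ratio under the assumption that $K$ is *definable* in an o-minimal expansion of the real field.

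The reader may substitute "semialgebraic" throughout, which covers polynomial, second-order cone and semidefinite programs. By Wilkie (1996), the exponential function and the logarithm are admissible as well.

We use the following facts (van den Dries, 1998). Sets described by first-order formulas in definable sets are definable. Every nonempty definable set $D$ is a finite disjoint union of definable $C^2$ submanifolds, and $\dim(\operatorname{cl}D\setminus D)<\dim D$. We also need the parametrization theorem of Yomdin and Gromov in the following form.

**Lemma 4.1 (Pila and Wilkie (2006), Theorem 2.3)** A bounded definable set $D$ of dimension $s\ge1$ is the union of the images of finitely many $C^2$ maps $\phi:(0,1)^s\to D$ with bounded derivatives of order at most two.

### 4.1 Extreme Nondominated Points

Let $V$ be the set of extreme points of $C+\mathbb R^n_\leqq$. We call them the *extreme nondominated points* of $C$. The set $V$ is definable, and we put

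$$r:=\dim V\le n-1 .$$

We say that ties are broken *lexicographically* if $z^k$ is the lexicographically largest maximizer of $d^kz$ over $C$. For the outer algorithm this is a rule for choosing $u$ in (2). We use only its consequence that $z^k\in V$.

Assume that $r\ge1$. By Rockafellar (1970, Theorems 18.5 and 18.6),

$$C\subseteq\operatorname{conv}V+\mathbb R^n_\leqq,\tag{8}$$

and the exposed points of $C+\mathbb R^n_\leqq$ are dense in $V$. Their exposing vectors are positive.

Partition the set of exposed points into finitely many definable $C^2$ submanifolds. From each piece of dimension $r$ remove the closures of all other pieces, and let $M$ be the union of what remains. Then $M$ is a nonempty definable $C^2$ submanifold of dimension $r$. It consists of exposed points, it is relatively open in $\operatorname{cl}V$, and $\dim(V\setminus M)<r$.

Near $p\in M$, write $M$ as the image of a $C^2$ map $\psi$ on a ball in $T_p$, with $\psi(0)=p$ and $\pi_p(\psi(h)-p)=h$. Put

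$$U(p):=\{u\in C^*:up=1\},\qquad Q_{p,u}(h):=-u\,D^2\psi(0)[h,h]\quad(u\in U(p)).$$

The function $u\psi$ is maximal at $0$. Hence $u\perp T_p$ and $Q_{p,u}\ge0$. The nonempty compact convex set $U(p)$ thus has dimension at most $n-r-1$. The form $Q_{p,u}$ is linear in $u$ and continuous in $(p,u)$. Define

$$a(p):=\max_{u\in U(p)}\sqrt{\det Q_{p,u}},\qquad A_r:=\int_Ma\,d\sigma .$$

The function $a$ is upper semicontinuous because $C^*$ is compact.

Near $p$, the algorithm may use many different forms $Q_{p,u}$. The next lemma bounds them all by a single form. Its determinant argument is that of Kiefer and Wolfowitz (1960).

**Lemma 4.2** Let $\chi=\min\{r,n-r\}$. For every $p\in M$ there is a form $P$ on $T_p$ such that $Q_{p,u}\le P$ for all $u\in U(p)$ and $\sqrt{\det P}\le\chi^{r/2}a(p)$.

*Proof.* Let $\bar u$ be the centroid of $U(p)$ and let $s=\dim U(p)$. If $s\ge1$, the classical centroid inclusion gives $\bar u-(u-\bar u)/s\in U(p)$ for every $u\in U(p)$. The form of this vector is positive semidefinite, so $Q_{p,u}\le(s+1)Q_{p,\bar u}$. For $s=0$ this inequality is trivial. Thus $P=(n-r)Q_{p,\bar u}$ works if $\chi=n-r$ or $a(p)=0$.

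Otherwise, let $\hat Q$ have maximal determinant among the forms $Q_{p,u}$. It is positive definite. Differentiating $\ln\det$ along the segment from $\hat Q$ to $Q_{p,u}$ gives $\operatorname{tr}(\hat Q^{-1}Q_{p,u})\le r$. Hence $Q_{p,u}\le r\hat Q$, and we take $P=r\hat Q$. $\square$

For the lower bound we need normals that nearly attain $a(p)$ and support $C$ at a single point.

**Lemma 4.3** The set $M_+=\{p\in M:a(p)>0\}$ is nonempty and open in $M$. For every $0<\eta<1$ there is a continuous map $u$ on $M_+$ such that $u(y)\in U(y)$, the point $y$ is the only maximizer of $u(y)z$ over $C$, and

$$\sqrt{\det Q_{y,u(y)}}\ge(1-\eta)a(y).$$

*Proof.* To find a point of $M_+$ we use farthest points, as in Schneider and Wieacker (1981). Let $w^0>0$ expose a point $p^0\in M$, and let $p$ maximize $w^0z+\frac\tau2\|z\|^2$ over $\operatorname{cl}V$. For small $\tau>0$, the point $p$ is close to $p^0$ and hence lies in $M$. The positive vector $w=w^0+\tau p$ satisfies

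$$wz+\tfrac\tau2\|z-p\|^2\le wp\qquad\forall z\in\operatorname{cl}V .$$

By (8), $w/(wp)\in U(p)$, and its form is positive definite. So $p\in M_+$.

Now let $p\in M_+$ be arbitrary. Take a convex combination of a vector attaining $a(p)$ and a vector of $U(p)$ exposing $p$, with a small positive weight on the latter. This gives a positive exposing vector $w\in U(p)$ with $\sqrt{\det Q_{p,w}}>(1-\eta)a(p)$. For $y\in M$ near $p$, project $w$ onto $T_y^\perp$ and scale the result to a vector $w(y)$ with $w(y)y=1$. This vector is positive and continuous in $y$, and $w(p)=w$.

Choose a small open ball in $T_p$ on whose closure $w\psi$ has a negative definite Hessian, and let $W$ be its image under $\psi$. For $y$ sufficiently near $p$, the function $w(y)\psi$ is strictly concave on this ball and has a critical point at $\pi_p(y-p)$. Thus $w(y)z<1$ on $W\setminus\{y\}$. The same inequality holds on the compact set $\operatorname{cl}V\setminus W$ for $y$ near $p$, because it holds there for $y=p$. By (8) and positivity, $w(y)$ belongs to $U(y)$ and exposes $y$.

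The form $Q_{y,w(y)}$ is positive definite near $p$, so $M_+$ is open. Upper semicontinuity of $a$ gives $\sqrt{\det Q_{y,w(y)}}>(1-\eta)a(y)$ near $p$.

Finally, combine these local maps by a partition of unity. Convex combinations preserve membership in $U(y)$ and the exposing property. They preserve the determinant bound because $\det^{1/r}$ is concave on positive semidefinite forms. $\square$

### 4.2 Comparison with the Best Approximation

**Theorem 4.4** Let the problem be bounded and convex, let $K$ be definable, and let ties be broken lexicographically. Let $r$ be the dimension of the set $V$ of extreme nondominated points of $K$ for the inner algorithm, and of $K^*$ for the outer algorithm. The initial approximation is arbitrary.

(1) If $r=0$, the approximation is exact after at most $|V|$ iterations.

(2) If $r\ge1$, then $0<A_r<\infty$ and

$$\frac12\Big(\frac{A_r}{\omega_r}\Big)^{2/r}\le\liminf_{k\to\infty}k^{2/r}\epsilon_k^*\le\limsup_{k\to\infty}k^{2/r}\epsilon_k\le2\min\{r,n-r\}\Big(\frac{\beta_rA_r}{\omega_r}\Big)^{2/r}.$$

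In particular, $\epsilon_k=\Theta(k^{-2/r})$ and

$$\limsup_{k\to\infty}\frac{\epsilon_k}{\epsilon_k^*}\le4\min\{r,n-r\}\,\beta_r^{2/r}\le2n .$$

*Proof.* If $r=0$, then $V$ is finite, and every iteration adds a new point of $V$. Part (1) follows from (8). Now let $r\ge1$. Then $C$ is not a polytope, so $\delta_k>0$ for all $k$.

*Step 1: points near the singular set.* Apply Lemma 4.1 to $M$, and also to $V\setminus M$ unless this set is finite. Assign a chart $\phi$ and a parameter $t^j$ with $z^j=\phi(t^j)$ to each generated point covered by these charts. The function $u^j\phi$ has an interior maximum at $t^j$, so its gradient vanishes there. If $l<j\le k$ belong to the same chart, then (3) and Taylor's formula give

$$\delta_k\le1-u^jz^l\le L\|t^j-t^l\|^2,$$

where $L$ depends only on $C$ and the charts. A chart of dimension $s$ therefore receives $O(\delta_k^{-s/2})$ of the distinct points $z^0,\dots,z^k$. Hence

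$$\epsilon_k=O(k^{-2/r}),\tag{9}$$

and only $o(\delta_k^{-r/2})$ of these points lie outside $M$.

For $0<\eta<1/2$, let $F_\eta$ be the union of the sets $\phi([\eta,1-\eta]^r)$ over the charts of $M$. This is a compact subset of $M$. A point of $M\setminus F_\eta$ has its parameter within distance $\eta$ of the boundary of the cube. Counting separated parameters in this layer gives

$$\big|\{j\le k:z^j\notin F_\eta\}\big|\le(L'\eta+o(1))\,\delta_k^{-r/2},\tag{10}$$

with $L'$ independent of $\eta$.

*Step 2: the upper estimate.* Let $Y_k=\{z^0,\dots,z^k\}\cap F_\eta$. For $y,y'\in F_\eta$, the distance from $y'-y$ to $T_y$ is $O(\|y'-y\|^2)$, uniformly. Since $u^j\perp T_{z^j}$ whenever $z^j\in M$, inequality (3) gives the separation required in Lemma 2.2.

Fix $p\in F_\eta$ and $R$, and let $P$ be the form of Lemma 4.2. Suppose that $z^l,z^j\in Y_k$, $l<j$, lie within distance $R\sqrt{\delta_k}$ of $p$. By compactness of $C^*$, the vector $u^j$ is within $o(1)$ of some $u\in U(p)$, uniformly in $j$. Expanding $u^j\psi$ at its critical point $\pi_p(z^j-p)$ gives

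$$\delta_k\le1-u^jz^l=\tfrac12Q_{p,u}(\pi_p(z^j-z^l))+o(\delta_k)\le\tfrac12P(\pi_p(z^j-z^l))+o(\delta_k).$$

Lemma 2.2 thus applies with the function $\chi^{r/2}a$. Together with (10), it yields

$$\limsup_{k\to\infty}k\,\delta_k^{r/2}\le\frac{(2\chi)^{r/2}\beta_rA_r}{\omega_r}+L'\eta .$$

Letting $\eta\to0$ proves the upper estimate.

*Step 3: the lower estimate.* Fix $0<\eta<1$, a map $u(\cdot)$ from Lemma 4.3, and a compact set $F\subseteq M_+$. We verify (4) with $\sqrt{\det Q_{p,u(p)}}$ in place of $a(p)$.

Fix $p\in F$, write $Q=Q_{p,u(p)}$, and let $p\in Y(q,\delta)$. Each $u(y)$ exposes $y$, and $F\times C$ is compact. Hence $\|q-y\|\to0$ as $\delta\to0$, uniformly over $q$ and $y\in Y(q,\delta)$. In particular, $Y(q,\delta)$ shrinks to $p$.

Let $0<\tau<1$. By Taylor's formula and continuity of $u(\cdot)$, there is an open neighborhood $W\subseteq M_+$ of $p$ such that

$$1-u(y)z\ge\tfrac{1-\tau}2\,Q(\pi_p(z-y))\qquad\forall y,z\in W .$$

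By (8), $q\leqq\sum_i\alpha_iv^i$ for some convex combination of points $v^i\in V$. Every $y\in Y(q,\delta)$ then satisfies

$$\sum_i\alpha_i\big(1-u(y)v^i\big)\le\delta ,\tag{11}$$

and all terms of this sum are nonnegative. The function $1-u(p)z$ has a positive lower bound on $\operatorname{cl}V\setminus W$. Taking $y=p$ in (11) shows that the points $v^i\notin W$ have total weight $O(\delta)$.

Let $\bar v$ be the weighted mean of the remaining points. It does not depend on $y$. For small $\delta$, inequality (11) and the convexity of $Q$ give

$$(1-O(\delta))\,\tfrac{1-\tau}2\,Q(\pi_p(\bar v-y))\le\delta\qquad\forall y\in Y(q,\delta).$$

Thus $\sigma(Y(q,\delta))\le(1+o(1))\,\omega_r\big(2\delta/(1-\tau)\big)^{r/2}/\sqrt{\det Q}$, uniformly in $q$. Since $\tau$ is arbitrary, (4) follows.

Lemma 2.3 now gives

$$\liminf_{k\to\infty}k^{2/r}\epsilon_k^*\ge\frac12\Big(\frac{1-\eta}{\omega_r}\int_Fa\,d\sigma\Big)^{2/r}.$$

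Exhausting $M_+$ by compact sets and letting $\eta\to0$ proves the lower estimate. Finally, $A_r>0$ by Lemma 4.3, and $A_r<\infty$ by the lower estimate and (9). $\square$

For $n\le3$ the factor in Theorem 4.4 is at most 4. If $X$ and $f$ are definable, then $V\subseteq f(X)$ for the inner algorithm, and so $r\le m$. A problem with few decision variables therefore has a good exponent however many criteria it has.

### 4.3 Examples

The two algorithms can have different rates on the same problem.

**Example 4.5** Let $n=2s$ with $s\ge2$, and let $K$ be the product of $s$ quarter discs. Its extreme nondominated points form a product of $s$ arcs. The antiblocker $K^*$ is the convex hull of $s$ quarter discs in orthogonal coordinate planes, and its extreme nondominated points form a union of $s$ arcs.

With lexicographic tie breaking, the inner error is therefore $\Theta(k^{-2/s})$ and the outer error is $\Theta(k^{-2})$. The worst-case estimate gives only $O(k^{-2/(2s-1)})$ for both.

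Definability cannot be omitted from the bound on the ratio. The next example repeats, at infinitely many scales, the type of configuration that Daskalakis *et al.* (2016) use against the chord algorithm.

**Example 4.6** Let $n=2$ and $P_0=\operatorname{conv}\{0,e^1,e^2\}$. At stage $i\ge1$, let $[v,w]$ be the edge between the two points added last, starting with $[e^1,e^2]$. With $s=1/(i+2)$ and a small $\tau=\tau_i>0$, put

$$p^i=(1+\tau)\big((1-s)v+sw\big),\qquad q^i=\big(1+(1-s)\tau\big)\big((1-s^2)v+s^2w\big),$$

and let $P_i=\operatorname{conv}(P_{i-1}\cup\{p^i,q^i\})$. For small $\tau$, both new points and all old vertices are vertices of $P_i$, and the edges off the axes have positive normals.

The point $p^i$ is the only maximizer of $\gamma_{P_{i-1}}$ over $P_i$. Since a polyhedral gauge is linear on the cone over each edge, the two possible insertions have the following effects for fixed $s$:

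* If $p^i$ is added to $P_{i-1}$, then $q^i$ has gauge $1+(1-2s)\tau+O(\tau^2)$ and is the only maximizer.
* If $q^i$ is added instead, then $p^i$ has gauge $1+\frac{2s}{1+s}\tau+O(\tau^2)$.

As $\tau\to0$, the new points tend to relative interior points of an old edge. For small $\tau$, all earlier maximizers therefore remain the only maximizers of their gauges over $P_i$.

Choose the $\tau_i$ successively so small that these properties hold, that $K=\operatorname{cl}\bigcup_iP_i$ is contained in $(1+\tau_i^2)P_i$ for all $i$, and that the second-order terms at stage $i$ total at most $s\tau_i/4$. Then $p^1,q^1,p^2,q^2,\dots$ is an inner run for $K$ starting from $P_0$. Each of these points is a vertex of $K$ and the only maximizer for its facet normal, so the run obeys the lexicographic rule. For $k=2i-1$ we have $\epsilon_k\ge\tau_i/4$ and $\epsilon_k^*\le3\tau_i/(i+2)$. Hence $\limsup\epsilon_k/\epsilon_k^*=\infty$.

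## 5 Conclusions

The gauge based algorithms are asymptotically within a constant factor of the best approximation on two large classes of bounded convex problems. If the Gauss curvature does not vanish almost everywhere, the factor is at most 4. If the problem is definable and ties are broken lexicographically, each algorithm either terminates or attains the optimal order $k^{-2/r}$, with a factor of at most $4\min\{r,n-r\}$. The algorithms need no knowledge of $r$.

These comparisons hold for each fixed problem as $k\to\infty$, and they count iterations rather than scalar subproblems. The factor 4 is sharp for two criteria. We do not know whether the factor $\min\{r,n-r\}$ is necessary when $2\le r\le n-2$.

## References

M. Alshahrani. Convergence rates for $\ell_p$ norm minimization in convex vector optimization. arXiv:2605.14324 (2026).

Ç. Ararat, F. Ulus, and M. Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. *SIAM Journal on Optimization* **34** 2700–2728 (2024).

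K. Böröczky. Approximation of general smooth convex bodies. *Advances in Mathematics* **153** 325–341 (2000).

E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* **16** 852–853 (1975).

I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* **10** 27–40 (1990).

C. Daskalakis, I. Diakonikolas, and M. Yannakakis. How good is the Chord algorithm? *SIAM Journal on Computing* **45** 811–858 (2016).

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, Cambridge (1998).

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10** 227–236 (1974).

R. V. Efremov and G. K. Kamenev. A priori estimate for asymptotic efficiency of one class of algorithms for polyhedral approximation of convex bodies. *Zh. Vychisl. Mat. Mat. Fiz.* **42** 23–32 (2002). Russian.

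T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* **38** 293–306 (1985).

P. M. Gruber. Asymptotic estimates for best and stepwise approximation of convex bodies I. *Forum Mathematicum* **5** 281–297 (1993).

D. Hug. Curvature relations and affine surface area for a general convex body and its polar. *Results in Mathematics* **29** 233–248 (1996).

G. A. Kabatiansky and V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission* **14** 1–17 (1978).

G. K. Kamenev. The efficiency of Hausdorff algorithms for approximating convex bodies by polytopes. *Computational Mathematics and Mathematical Physics* **33** 709–716 (1993).

G. K. Kamenev. On the approximation properties of nonsmooth convex disks. *Computational Mathematics and Mathematical Physics* **40** (2000).

G. K. Kamenev. Efficiency of the estimate refinement method for polyhedral approximation of multidimensional balls. *Zh. Vychisl. Mat. Mat. Fiz.* **56** 756–767 (2016). Russian.

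J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics* **12** 363–366 (1960).

K. Klamroth and J. Tind. Constrained optimization using multiple objective programming. *Journal of Global Optimization* **37** 325–355 (2007).

K. Klamroth, J. Tind, and M. M. Wiecek. Unbiased approximation in multicriteria optimization. *Mathematical Methods of Operations Research* **56** 413–437 (2002).

I. Lammel and K.-H. Küfer. The convergence rate of the Sandwiching algorithm for convex bounded multiobjective optimization. Preprint, Optimization Online (2023).

A. V. Lotov, V. A. Bushenkov, and G. K. Kamenev. *Interactive Decision Maps*. Kluwer Academic Publishers, Boston (2004).

G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal* **10** 419–431 (1969).

J. Pila and A. J. Wilkie. The rational points of a definable set. *Duke Mathematical Journal* **133** 591–616 (2006).

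R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, NJ (1970).

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition. Cambridge University Press, Cambridge (2014).

R. Schneider and J. A. Wieacker. Approximation of convex bodies by polytopes. *Bulletin of the London Mathematical Society* **13** 149–156 (1981).

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* **9** 1051–1094 (1996).
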